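# Informative Securities and Weighted Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many securities does a prediction market need in order to learn what its traders jointly know? We study this question in the finite-state model of Chen, Ruberry, and Wortman Vaughan, where the designer knows the signal structure and the market must work for every prior. For every signal structure, and all events determined by the pooled signals, we give an answer up to a nearly quadratic gap. Let $S$ be the fewest informative securities with payoffs in $\{0,1\}$, and let $D$ be the fewest adaptively chosen weighted votes among the traders that decide the events. Then $S\le D\le O(S^2\log^2 2S)$. Markets with many traders show that the exponent 2 is optimal. A variant covers any single event that the signals leave uncertain.

For a single event, the upper bound needs far less than informativeness. Suppose $m$ such securities merely guarantee that someone disagrees with the opening price whenever the event has even odds. Then $O(m^2\log^2 2m)$ such securities are fully informative on it. We derive lower bounds for an electoral college, and show that $S$ is NP-hard to approximate within any constant factor.

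## 1 INTRODUCTION

The securities in a prediction market are the language in which its traders speak. If the language is too poor, traders can agree on every price while withholding information that would settle the organizer's question. Chen, Ruberry, and Wortman Vaughan [2] call securities *informative* when this cannot happen under any prior and the probabilities of interest can be read from the final prices.

Their results describe two extremes. A designer who does not know the signal structure may need nearly half as many securities as there are states. A designer who knows it can use one security, provided the pooled signals identify the state, but that security stores every signal in the digits of an enormous payoff. The case they regard as most desirable lies in between: a few simple securities, such as *event securities* that pay 0 or 1. They also propose studying markets that are only partly informative, which one might expect to be much smaller.

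**Example 1.** *An election is decided by a majority of $k$ districts, with $k$ odd. In each district, a local observer knows whether a candidate will win an early caucus, and an analyst knows whether the district's final result will repeat the caucus result. The same two people follow all the districts. Thus one holds $a\in\{0,1\}^k$, the other holds $b\in\{0,1\}^k$, and the candidate carries district $j$ when $a_j=b_j$. For $k=1$ this is the opening example of [2].*

*One security for each caucus and one for the election are informative. Could three cleverly chosen event securities do as well for every $k$? Could they at least guarantee a forecast better than a coin flip?*

Counting the bits transmitted through the market cannot answer these questions. Prices are real numbers and trading continues indefinitely. For many priors, a single price reveals a trader's entire signal.

We show that a market that must work for every prior is nevertheless governed by a discrete quantity. In a *weighted vote*, each trader contributes a number that depends only on her own signal, and we learn whether the total is positive. We compare the number of securities with the number of votes needed to decide the events of interest, when each vote may depend on the earlier outcomes.

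- In Section 5.1 we prove that, for events determined by the pooled signals, $D$ votes can be replaced by $D$ informative event securities, and $m$ informative event securities by $O(m^2\log^2 2m)$ votes. The constants do not depend on the numbers of traders, signals, or states. We also characterize, up to the same gap, the number of event securities needed for an arbitrary single event.

- In Section 5.2 we prove the same bound for a single event when the market promises only that it is never frozen at even odds. In the worst case over priors, this minimal promise and full informativeness therefore require polynomially related numbers of event securities. We give corresponding bounds for integer and real payoffs.

- In Section 5.3 we construct signal structures, with many traders, on which $m$ event securities are informative but $(1/32-o(1))m^2$ votes are necessary. Markets can be quadratically more economical than any sequence of votes, and our bounds are tight up to logarithmic factors.

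- In Section 5.4 we answer both questions of Example 1 negatively: even the weaker goal requires $\Omega(\sqrt k/\log k)$ event securities. We also show that it is NP-hard to distinguish instances where two event securities suffice from instances that need more than any given constant.

The main idea is that the absence of a false consensus has a constructive side. If traders cannot agree on a price, they can place orders at that price, each using only her own signal, that together make a profit in every state. Their total order then points from the price toward the true payoff vector. A few votes reveal its approximate direction, and a cutting-plane search does the rest.

## 2 RELATED WORK

The closest result is due to Feigenbaum, Fortnow, Pennock, and Sami [6]. For non-strategic traders holding one bit each, they show that a single Boolean security is priced correctly under every prior exactly when it is a weighted threshold function. They suggest combining threshold securities to handle other functions. Our construction of securities from votes is an adaptive form of that suggestion, and it is the easy direction. Our contribution is the converse for arbitrary collections of event securities. It does not follow by examining one security at a time, since securities can aggregate information together when none does alone [2, Example 2].

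Building on DeMarzo and Skiadas [4], Ostrovsky [17] shows that *separability* characterizes aggregation by strategic traders. He also gives a dual description of a single separable security, of which our Lemma 1 is the vector form. Chen et al. [2] extend separability to several securities and introduce the design problem. They prove it NP-hard when securities must come from a given menu. Our hardness result needs no menu.

Later work studies particular priors for Boolean securities [19], costly acquisition of signals [8], and conditions on the prior under which agreement implies accuracy [7, 14]. Aaronson [1] shows that approximate agreement takes little communication, but the agreed estimate need not reflect the pooled information. These results do not characterize the number of securities that a given event requires.

Our sequences of votes are linear decision trees over indicators of signals. The rectangle argument in Section 5.4 is that of Gröger and Turán [10]. Cutting-plane methods with rounded gradients were used as communication protocols by Tsitsiklis and Luo [18]. Jiang [12] showed that $O(m\log m)$ exact cuts suffice to find a minimizer in $\{0,1\}^m$; we give a short argument for the same count with rounded cuts. The counting in Section 5.3 is in the tradition of Dobkin and Lipton [5] and Yao and Rivest [20].

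## 3 THE MODEL

### 3.1 Traders and Markets

We use the model of [2]. There is a finite set $\Omega$ of states and a signal structure $\Pi=(\Pi_1,\dots,\Pi_n)$ of partitions of $\Omega$. In state $\omega$, trader $i$ observes the element $\Pi_i(\omega)$ containing $\omega$. We call the elements of the coarsest common refinement *cells*. An event is *determined* if it is a union of cells. Throughout, events of interest are neither empty nor all of $\Omega$.

A vector of securities is a function $X:\Omega\to\mathbb R^m$. Risk-neutral traders with a common prior take turns revising its price through a market scoring rule, starting from its prior expectation.

**Definition 1** (Consensus). *A distribution $Q$ on $\Omega$ is a consensus for $X$ with price $v$ if $\mathbb E_Q[X\mid \Pi_i(\omega)]=v$ for every trader $i$ and every $\omega$ with $Q(\omega)>0$.*

If the prior is a consensus, myopic traders never move the price, and leaving it unchanged is also a perfect Bayesian equilibrium [2, Section 4.1].

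**Definition 2** (Informativeness [2]). *$X$ is separable if every consensus $Q$ with price $v$ satisfies $\mathbb E_Q[X\mid C]=v$ for every cell $C$ with $Q(C)>0$.*

*$X$ distinguishes a set $\mathcal E$ of events if, whenever each of two distributions $P,P'$ is supported within some cell, $\mathbb E_P X=\mathbb E_{P'}X$ implies $P(E)=P'(E)$ for all $E\in\mathcal E$.*

*$X$ is informative on $\mathcal E$ if it is separable and distinguishes $\mathcal E$.*

Under every prior, the prices of separable securities converge to their expectation given the pooled signals. This holds for myopic traders and in every perfect Bayesian equilibrium [17; 2, Theorems 1 and 2]. Our proofs use only the definitions, and we make no claim about the existence of equilibria.

Let $S(\mathcal E,\Pi)$ be the smallest number of event securities informative on $\mathcal E$.

### 3.2 Weighted Votes

A real- or vector-valued function on $\Omega$ is *additive* if it has the form
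$$L(\omega)=\sum_{i=1}^n\lambda_i(\Pi_i(\omega)).$$
Constants are additive, and so are linear combinations of additive functions.

**Definition 3** (Vote tree). *A vote asks whether $h(\omega)>0$, for a real additive function $h$. A vote tree is a binary decision tree with a vote at every internal node.*

We identify each leaf with the set of states that reach it, which is a union of cells. For determined events $\mathcal E$, let $D(\mathcal E,\Pi)$ be the smallest depth of a vote tree such that each $E\in\mathcal E$ holds either everywhere or nowhere on each leaf. For a single event we write $S(E,\Pi)$ and $D(E,\Pi)$.

Vote trees are purely combinatorial and involve no priors or incentives. All constants hidden in our asymptotic notation are absolute.

## 4 CONSENSUS AND VOTES

### 4.1 Profitable Orders

**Lemma 1.** *(a) $Q$ is a consensus with price $v$ if and only if $\mathbb E_Q\langle X-v,L\rangle=0$ for all additive $L:\Omega\to\mathbb R^m$.*

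*(b) If no consensus with price $v$ is supported within a nonempty set $\Omega'\subseteq\Omega$, then some additive $L$ satisfies*
$$\langle X(\omega)-v,L(\omega)\rangle>0\qquad\text{for all }\omega\in\Omega'.$$

*Proof.* Let $\Phi(\omega)$ be the vector with one block $(X(\omega)-v)\mathbf 1[\omega\in s]$ for each trader $i$ and signal $s\in\Pi_i$. Definition 1 says that $\mathbb E_Q\Phi=0$. The functions $\langle X-v,L\rangle$ with $L$ additive are exactly the linear functions of $\Phi$, which proves (a). In (b), the polytope $\operatorname{conv}\Phi(\Omega')$ does not contain the origin, so some linear function is positive on it. ∎

Given a vote tree of depth $D$, pad its paths to length $D$ with constant votes. Its *answer securities* are $X_1,\dots,X_D$, where $X_t$ pays 1 if the $t$-th vote on the state's path is answered yes.

**Lemma 2.** *Every consensus for a vector of securities that includes the answer securities is supported within one leaf.*

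*Proof.* Suppose inductively that all states in the support of the consensus $Q$ reach the same node after $t-1$ votes. Let $h$ be the vote there, and let $p=Q(X_t=1)$. By Lemma 1(a), $\mathbb E_Q[(X_t-p)h]=0$. If $0<p<1$, then $(X_t-p)h$ is nonnegative on the support and positive with probability $p$, a contradiction. So all these states take the same branch. ∎

### 4.2 Searching for the Payoff

Lemma 1(b) places the unknown payoff $X(\omega)$ in a halfspace with normal $L(\omega)$. Votes can reveal this normal approximately.

**Lemma 3.** *Let $L:\Omega\to\mathbb R^d$ be additive and let $0<\eta<1$. Some vote tree of depth $O(d\log(2/\eta))$ either reports that $L(\omega)=0$ or returns a vector $u$ with*
$$\|u\|_\infty=1,\qquad \big\|u-L(\omega)/\|L(\omega)\|_\infty\big\|_\infty\le\eta .$$

*Proof.* Ask whether each coordinate is positive. On each resulting branch, every $|L_j|$ agrees with an additive function. Another $d$ votes find an index $j$ maximizing $|L_j|$ and test whether the maximum is positive. If it is, set $u_j$ to the sign of $L_j$. Locate each other ratio $L_k/|L_j|$ in $[-1,1]$ by bisection, using votes $L_k-\theta|L_j|>0$. ∎

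The inequality in Lemma 1(b) can hold by an arbitrarily small margin, so rounding the normal may reverse it. The next lemma chooses prices and coordinates in which rounding does no harm. It uses two published facts.

**Fact A.** Suppose the uniform distribution on a convex body in $\mathbb R^d$ has mean zero and identity covariance. Then every halfspace bounded by a hyperplane through the origin has probability at most $1-1/e$ [11]. The body lies within distance $d+1$ of the origin [13]. Its marginal along any unit vector has density at most 1 [15].

**Fact B** ([3, Theorem 2], with equal leverage bounds). For $a_1,\dots,a_K\in\mathbb R^d$ and $\beta>0$, there are weights $q_j\in[0,1]$, at most $dK/\beta$ of which differ from 1, such that for all $j$ and $w$,
$$q_j^2\langle a_j,w\rangle^2\le\frac{\beta}{K}\sum_{l=1}^K q_l^2\langle a_l,w\rangle^2 .$$

**Lemma 4** (Cuts). *Let $V_*\subset\mathbb R^m$ be finite. One can assign a center $c(V)$ to every nonempty $V\subseteq V_*$, and to every such $V$ and additive $L:\Omega\to\mathbb R^m$ a vote tree of depth $O(m\log 2m)$, called a cut, with the following properties.*

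1. *In state $\omega$, the cut returns a subset of $V$ that contains every $x\in V$ with $\langle x-c(V),L(\omega)\rangle>0$.*
2. *Starting from $V_*$, any sequence of cuts reaches the empty set within $R$ steps.*

*If $V_*\subseteq\{0,\dots,B\}^m$ with $B\geq1$, we can take $c(V)$ to be the centroid of $\operatorname{conv}V$ and $R=O(m\log(2mB))$. For arbitrary $V_*$, we can take $R=O(m\log(2|V_*|))$.*

*Proof.* **Integer points.** Let $d$ be the dimension of the affine hull of $V$, and let $\Lambda=\mathbb Z^m\cap\operatorname{span}(V-V)$. Define the normalized volume
$$\nu(V)=d!\,\operatorname{vol}_d(\operatorname{conv}V)/\det\Lambda,$$
with $\nu=1$ for a single point.

Adding an integer point never decreases $\nu$. This is clear if the dimension stays the same. Otherwise, extend a basis of $\Lambda$ to a basis of the new lattice, which is possible because $\Lambda$ is the intersection of that lattice with a subspace. In these coordinates the new convex hull is a pyramid of integer height $H\ge1$ over the old one, so $\nu$ is multiplied by $H$. Consequently the potential $\rho(V)=2^d\nu(V)$ satisfies
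$$1\le\rho(V)\le 2^m\,m!\,B^m.$$
It suffices to give a cut that either returns the empty set or multiplies $\rho$ by at most $3/4$.

If $d=0$, return the empty set. Otherwise write points of the affine hull as $x=c(V)+Mz$, with $z\in\mathbb R^d$. Choose $M$ so that the uniform distribution on $\operatorname{conv}V$ has identity covariance in $z$. Then $\langle x-c(V),L\rangle=\langle z,M^\top L\rangle$.

Apply Lemma 3 to $M^\top L$ with $\eta=1/(10\sqrt d\,(d+1))$. If $M^\top L(\omega)=0$, return the empty set. Otherwise keep the points of $V$ with
$$\langle z,u\rangle\ge-1/10 .$$
Since $\|z\|_2\le d+1$, property 1 holds. Since $\|u\|_2\ge1$, Fact A shows that this halfspace contains at most a fraction $1-1/e+1/10<3/4$ of the volume. If the retained set has dimension $d$, its lattice is unchanged and $\rho$ is multiplied by at most $3/4$. If it has smaller dimension, $\rho$ is at least halved, by the monotonicity of $\nu$.

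**Arbitrary points.** Apply Fact B to the vectors $(1,x)$, $x\in V$, with $\beta=2(m+1)$. At least half of the weights $q_x$ equal 1. Set $c(V)=\sum q_xx/\sum q_x$. For $x$ uniform in $V$, the vector $q_x(x-c(V))$ has mean zero.

If this vector is always zero, discard the points with $q_x>0$, since they equal $c(V)$. Otherwise write it as $Mz_x$, where $z_x\in\mathbb R^d$ has mean zero and identity covariance, and $1\le d\le m$. Fact B gives $\|z_x\|_2\le\sqrt\beta$.

Apply Lemma 3 to $M^\top L$ with $\eta=1/(4\beta\sqrt d)$. If $M^\top L(\omega)=0$, again discard the points with $q_x>0$. Otherwise put $y_x=\langle z_x,u\rangle/\|u\|_2$, and discard $x$ when $y_x<-1/(4\sqrt\beta)$. A point with $\langle x-c(V),L(\omega)\rangle>0$ has $\langle z_x,M^\top L(\omega)\rangle\ge0$. It therefore has $y_x\ge-\eta\sqrt{\beta d}=-1/(4\sqrt\beta)$ and is kept.

The variable $y$ has mean zero, variance one, and $|y|\le\sqrt\beta$. Its negative part thus has expectation $\mathbb E|y|/2\ge1/(2\sqrt\beta)$, of which the discarded points contribute at least $1/(4\sqrt\beta)$. By Cauchy–Schwarz, they form at least a fraction $1/(16\beta)$ of $V$. Every cut removes at least this fraction, which gives the bound on $R$. ∎

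## 5 SECURITY DESIGN

### 5.1 Informative Securities

We first show that a short sequence of votes can compute the payoffs of any separable event securities, at one chosen state per cell.

**Proposition 1.** *Let $X$ be a separable vector of $m$ event securities, and choose a state $\sigma(C)$ in each cell $C$. There is a vote tree of depth $O(m^2\log^2 2m)$ that outputs $X(\sigma(C))$ on every cell $C$.*

*Proof.* Let $\Omega'$ be the set of chosen states. Votes are constant on cells, so it suffices to be correct on $\Omega'$. By separability, any consensus supported within $\Omega'$ has $X$ equal to its price throughout its support. Its price therefore lies in $\{0,1\}^m$.

Maintain a set $V$ containing $X(\omega)$, starting with $\{0,1\}^m$. While $|V|\ge2$, the centroid $c(V)$ is not a vertex of the cube. Lemma 1(b) then gives an additive $L$, depending only on $V$, with $\langle X-c(V),L\rangle>0$ throughout $\Omega'$. The corresponding cut keeps $X(\omega)$. By Lemma 4, a single point remains after $O(m\log 2m)$ cuts, each using $O(m\log 2m)$ votes. ∎

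**Theorem 1** (Securities and votes). *For every signal structure $\Pi$ and every nonempty set $\mathcal E$ of determined events, $S=S(\mathcal E,\Pi)$ and $D=D(\mathcal E,\Pi)$ satisfy*
$$S\le D\le O(S^2\log^2 2S).$$

*Proof.* The answer securities of an optimal tree are separable by Lemma 2. Under any distribution supported within a cell, their expectation identifies the leaf, and hence decides each event. They are therefore informative, so $S\le D$.

Conversely, apply Proposition 1 to $S$ informative event securities. Distinguishability, applied to point masses, shows that $X(\sigma(C))$ determines which events contain $\sigma(C)$. Because the events are determined, these are the events containing $C$. ∎

When the signals leave an event $E$ uncertain, votes cannot decide it. Their role is instead to reach a situation in which a market on $E$ alone works. Call a leaf *safe* if every consensus $Q$ for the single security $\mathbf 1_E$ that is supported within the leaf has $Q(E\mid C)=Q(E)$ for all cells with $Q(C)>0$. Let $D^*(E,\Pi)$ be the smallest depth of a vote tree with only safe leaves.

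**Theorem 2** (Arbitrary events). *For every signal structure $\Pi$ and every event $E$, with $S=S(E,\Pi)$,*
$$S-1\le D^*(E,\Pi)\le O(S^2\log^2 2S).$$

*Proof.* Given a tree with safe leaves, offer its answer securities together with $\mathbf 1_E$. These distinguish $E$, and they are separable by Lemma 2 and safety.

Conversely, let $X$ consist of $S$ informative event securities. For $j\in\{0,1\}$, choose $\sigma_j(C)\in C$ with $\mathbf 1_E(\sigma_j(C))=j$ whenever possible, and arbitrarily otherwise. Run the trees of Proposition 1 for $\sigma_0$ and $\sigma_1$ in succession. For each resulting leaf there are vectors $y_0,y_1$ such that $X(\sigma_j(C))=y_j$ for all its cells.

Let $Q$ be a consensus for $\mathbf 1_E$ supported within this leaf. Form $Q'$ by moving the mass of each state $\omega\in C$ to $\sigma_j(C)$, where $j=\mathbf 1_E(\omega)$. This preserves the joint distribution of the signals and $\mathbf 1_E$. On the support of $Q'$,
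$$X=y_0+(y_1-y_0)\mathbf 1_E,$$
so $Q'$ is a consensus for $X$. By separability, $\mathbb E_{Q'}[X\mid C]$ is the same for all cells of positive probability. By distinguishability, so is $Q'(E\mid C)=Q(E\mid C)$. The leaf is safe. ∎

### 5.2 Partially Informative Securities

Partial informativeness can be defined in many ways. We isolate a minimal requirement.

**Definition 4** (Responsiveness). *$X$ is responsive for $E$ if no consensus for $X$ gives $E$ probability exactly $1/2$.*

Responsiveness does not require separability, distinguishability, or a security on $E$ itself. If it fails, there is a prior with even odds on $E$ under which the price never moves, both with myopic traders and in some equilibrium. A design must therefore be responsive if it promises that, for every such prior, the price history predicts $E$ better than a coin flip. The promised advantage may be arbitrarily small and may depend on the prior.

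Securities informative on a determined event are responsive for it. Indeed, under a consensus, separability and distinguishability make $Q(E\mid C)$ the same for all cells of positive probability, and this number is 0 or 1.

**Theorem 3** (Responsive markets). *Suppose $m$ securities are responsive for $E$ under $\Pi$. Then $E$ is determined, and the following bounds hold.*

*(a) If all payoffs lie in $\{0,\dots,B\}$, where $B\ge1$, then*
$$D(E,\Pi)=O\big(m^2\log(2m)\log(2mB)\big).$$

*(b) If the payoffs are arbitrary real numbers and the payoff vector takes $K$ distinct values, then*
$$D(E,\Pi)=O\big(m^2\log(2m)\log(2K)\big).$$

We can no longer expect to find the payoff vector, because the securities need not aggregate information about themselves. Instead we run two searches, one assuming that $E$ occurs and one assuming that it does not. A price halfway between their centers always advances one of them.

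*Proof.* Maintain sets $V_0,V_1$, both initially $X(\Omega)$, with the invariant
$$\omega\notin E\ \Rightarrow\ X(\omega)\in V_0,\qquad\quad \omega\in E\ \Rightarrow\ X(\omega)\in V_1 .$$
While both are nonempty, put $c_j=c(V_j)$ and $v=(c_0+c_1)/2$. By responsiveness, the securities $(\mathbf 1_E,X)$ have no consensus with price $(1/2,v)$. Lemma 1(b) gives additive functions $\ell$ and $L$ such that, in every state,
$$(\mathbf 1_E-\tfrac12)\,\ell+\langle X-v,L\rangle>0 .$$
Let $h=\ell/2+\langle c_1-v,L\rangle$, which is additive. Since $c_0-v=-(c_1-v)$, the inequality says
$$\langle X-c_0,L\rangle>h\ \text{ outside }E,\qquad\quad \langle X-c_1,L\rangle>-h\ \text{ on }E.$$

Take the vote $h>0$. If the answer is yes, cut $V_0$ using $L$. Otherwise cut $V_1$ using $L$. In both cases Lemma 4 preserves the invariant.

Within $2R$ steps one set is empty, and the invariant then decides $E$. In particular $E$ is a union of leaves, so it is determined. Each step uses $O(m\log 2m)$ votes, and the two bounds on $R$ give (a) and (b). ∎

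Combining Theorems 1 and 3 gives the following.

**Corollary 1.** *If $m$ event securities are responsive for $E$ under $\Pi$, then some $O(m^2\log^2 2m)$ event securities are informative on $E$ under $\Pi$.*

### 5.3 The Quadratic Gap

One might suspect that the square is an artifact of the search, and that the best market always comes from a vote tree. It does not.

**Theorem 4** (Tightness). *For all sufficiently large $m$ and every integer $B\ge1$, there are a finite signal structure $\Pi$, with one bit per trader, and a determined event $E$ such that $m$ securities with payoffs in $\{0,\dots,B\}$ are informative on $E$, while*
$$D(E,\Pi)\ge\Big(\frac{m^2}{32}-O(m\log m)\Big)\log_2(B+1).$$

Thus the upper bounds in Theorem 1 and Theorem 3(a) are optimal up to a factor $O(\log^2m)$.

*Proof.* **The market.** Let $G=\{0,\dots,B\}^m$, and write $\tilde x=(1,x)$ for $x\in\mathbb R^m$. Call a symmetric $(m+1)\times(m+1)$ matrix $A$ *admissible* if it is positive semidefinite and its kernel is the line spanned by $\tilde x$ for some $x\in G$. Denote this point by $x(A)$.

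For each of the $T=\binom{m+2}{2}$ entries on or above the diagonal, take a group of $N$ traders, with $N$ even. Each trader observes a sign $\pm1$, and the entry is the sum of its group's signs. The states are the sign profiles whose matrix $A$ is admissible. Set $X=x(A)$ and $E=\{X_1=0\}$.

Let $Q$ be a consensus with price $v$. The vector $A\tilde v$ is additive, so Lemma 1(a) and $A\tilde X=0$ give
$$0=\mathbb E_Q\langle\tilde X-\tilde v,A\tilde v\rangle=-\mathbb E_Q[\tilde v^\top A\tilde v].$$
By positive semidefiniteness, $A\tilde v=0$ on the support of $Q$, and so $X=v$ there. Hence $X$ is separable. Cells are singletons and $X$ determines $E$, so $X$ is informative.

Now suppose that $E$ has a vote tree of depth $D$ for every large even $N$. We show that $D$ satisfies the stated bound, which proves the theorem for some $N$.

**Step 1: reduction to linear tests on $A$.** A vote is an affine function $\theta+\sum_r w_rs_r$ of the signs. It need not treat the members of a group alike, so it need not be a function of $A$.

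A *restriction to size $N'$*, with $N'$ even, leaves $N'$ traders free in each group and fixes the group's other signs so that they sum to zero. After a restriction, call a vote *fixed* if its answer does not depend on the free signs. Call it *$\eta$-uniform* if there are numbers $\bar w_g$, one per group and not all zero, such that each free trader in group $g$ has weight within $\eta\max_{g'}|\bar w_{g'}|$ of $\bar w_g$. Both properties survive further restrictions.

*Claim. Given $N'$ and $\eta>0$, for all large even $N$, every vote becomes fixed or $\eta$-uniform under some restriction to size $N'$.*

A vote with all weights zero is fixed, so scale to make $\max_r|w_r|=1$. Let $\gamma=1/(TN'+1)$. By the pigeonhole principle, we can select $N'+1$ traders in each group whose weights lie in an interval of length $\eta\gamma$. If some selected weight has absolute value at least $\gamma$, leave $N'$ selected traders free in each group. The vote is then $\eta$-uniform.

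Otherwise take a trader $r$ with $|w_r|=1$, who is not selected, and a selected trader $r'$ in the same group. Leave free $N'$ selected traders in each group, excluding $r'$. Fix the others in a balanced way with $s_r=-s_{r'}$. Swapping these two signs changes the constant term by more than $2(1-\gamma)$. For one of the two choices, the constant term therefore exceeds $1-\gamma=TN'\gamma$ in absolute value. The free traders cannot overturn it, so the vote is fixed. This proves the claim.

Pad the tree to a complete binary tree. Given $N'$, take $N$ large enough to apply the claim to all $2^D-1$ votes in succession, ending at size $N'$ and using $\eta=(N')^{-2}$ throughout. Each node $t$ now has an affine function $f_t$ of the entries of $A$ with two properties:

- Its largest coefficient, including the constant term, has absolute value 1.
- The vote agrees with the sign of $f_t(A)$ whenever $|f_t(A)|>T/N'$.

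For a fixed vote take $f_t=\pm1$. For a uniform vote, replace the weights by the $\bar w_g$ and rescale.

Let $N'\to\infty$ along a subsequence on which the leaf labels are constant and every $f_t$ converges. The limits are nonzero. Each admissible matrix with even integer entries is realized by the free signs for all large $N'$. So the limiting tree classifies it correctly, provided no limit function on its path vanishes at it.

Remove nodes whose limit function is constant, keeping the forced branch. Any rational admissible matrix has arbitrarily large multiples with even integer entries, and on these a nonzero linear part dominates the constant term. We obtain a tree of depth at most $D$ with this property:

$(*)$ Each node tests the sign of $\operatorname{tr}(MA)$ for some nonzero symmetric $M$. The tree correctly classifies every rational admissible $A$ for which no test on its path is zero.

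**Step 2: a walk through the tree.** Put $b=B+1$ and $k=4\lfloor m/8\rfloor$. Consider tuples $(x^1,\dots,x^k)\in G^k$ for which $\tilde x^1,\dots,\tilde x^k$ are linearly independent, and the first coordinate of $x^i$ is 0 for $i\le k/2$ and 1 otherwise.

An $r$-dimensional subspace contains $\tilde x$ for at most $b^r$ points $x\in G$, since some $r$ coordinates determine its elements. The number of tuples is therefore at least
$$(b^{m-1}-b^k)^k\ge b^{(m-2)k}.$$
We show that a shallow tree would give each tuple too short a description.

Fix a tuple. For $J\subseteq\{1,\dots,k\}$, let $W_J$ be the orthogonal complement of $\{\tilde x^i:i\in J\}$. We walk down the tree, maintaining a set $J$ and a rational positive semidefinite matrix $A$. The invariant is that $A\tilde x^i=0$ for $i\in J$, and that $A$ follows the path so far with every test nonzero. Initially $J=\{1,\dots,k\}$ and $A=0$.

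Call the current node *critical* if its quadratic form $w^\top Mw$ vanishes identically on $W_J$. At a critical node, deleting at most two indices from $J$ makes the form nonzero on $W_J$. To see this, extend the linear forms $\langle\tilde x^i,w\rangle$, $i\in J$, to a coordinate system and pick a monomial of $w^\top Mw$ with nonzero coefficient. It involves at most two of these forms. Delete their indices one at a time, stopping as soon as the form is nonzero on $W_J$. Call the last deleted index $a$ the *pivot*. For the updated $J$,
$$w^\top Mw\ \text{ vanishes identically on }W_{J\cup\{a\}}\text{ but not on }W_J. \tag{1}$$

Whether or not the node was critical, we can now choose a rational $w\in W_J$ with $w^\top Mw\ne0$. Add a small positive rational multiple of $ww^\top$ to $A$, so that all earlier signs are preserved and $\operatorname{tr}(MA)\neq0$. Follow the resulting branch.

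The walk meets at least $k/4$ critical nodes. Otherwise it reaches a leaf having deleted fewer than $k/2$ indices, so $J$ contains indices from both halves of the tuple. For each $i\in J$, add to $A$ a small positive rational multiple of the orthogonal projector onto $W_{\{i\}}$. The result is rational and admissible, has kernel spanned by $\tilde x^i$, and reaches the same leaf with no zero test. The leaf then contains matrices of both classes, contradicting $(*)$.

**Step 3: counting.** Stop the walk after $k/4$ critical nodes, and record:

- these nodes, specified by the last one and a subset of its ancestors, in at most $4^D$ ways;
- the indices deleted at each of them, in order, in at most $k^{k/2}$ ways;
- the $3k/4$ points $x^i$ whose indices are not pivots, in at most $b^{3mk/4}$ ways.

Recover the remaining points in reverse order of deletion. When we reach pivot $a$, the set $J$ in (1) consists of non-pivots and later pivots, so $W_J$ is known. A nonzero quadratic form vanishes on at most two hyperplanes, since each supplies a linear factor. By (1), there are thus at most two possibilities for the hyperplane $W_{J\cup\{a\}}$ of $W_J$. Its orthogonal complement in $\mathbb R^{m+1}$ contains $\tilde x^a$ and has dimension at most $k$. This leaves at most $2b^k$ possibilities for $x^a$. Therefore
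$$b^{(m-2)k}\le 4^D\,k^{k/2}\,b^{3mk/4}\,(2b^k)^{k/4}.$$
Taking logarithms,
$$2D\ge\Big(\frac{k(m-k)}4-2k\Big)\log_2b-\frac k2\log_2k-\frac k4 .$$
Since $k=m/2-O(1)$ and $b\ge2$, this is the stated bound. ∎

### 5.4 Limits on Design

By Theorem 3, any lower bound for vote trees gives a lower bound for markets. We first return to Example 1.

**Corollary 2.** *In the election with $k$ districts, any responsive market with integer payoffs between $0$ and $k$ has $\Omega(\sqrt k/\log k)$ securities. A single responsive security with arbitrary real payoffs takes $2^{\Omega(k)}$ distinct values.*

*Proof.* Consider a vote $\alpha(a)+\beta(b)>0$ on a product set $U\times U'$. If medians of $\alpha$ on $U$ and of $\beta$ on $U'$ have positive sum, keep the signals at or above the medians. Otherwise keep those at or below them. The vote is constant on what remains, and each set keeps at least half its elements.

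So some leaf of a depth-$D$ tree deciding the election contains a product $U\times U'$ in which both sets have density at least $2^{-D}$ in $\{0,1\}^k$. After complementing all strings in $U'$ if necessary, the two sets are at Hamming distance greater than $k/2$.

Let $t$ be the mean distance from a uniform string to $U$. The bounded differences inequality [16] bounds the two densities by $e^{-2t^2/k}$ and $e^{-2\max(k/2-t,0)^2/k}$. Their product is at most $e^{-k/4}$. Hence $4^{-D}\le e^{-k/4}$, and $D\ge k/6$. Now apply Theorem 3. ∎

The second statement explains why the single security of [2, Theorem 5] is so intricate. In this example, exponentially many payoff levels are needed merely to rule out a market frozen at even odds.

For the computational problem, we use a theorem of Ghoshal and Saket [9], in the following weakened form. For every constant $r$, given labeled points in $\{0,1\}^n$, it is NP-hard to distinguish two cases: some disjunction of two conjunctions of literals agrees with all the labels, or no Boolean function of $r$ halfspaces does.

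**Corollary 3.** *Fix $m\ge2$. Given explicit $\Omega$, $\Pi$, and a determined event $E$, with one bit per trader, it is NP-hard to distinguish the case where two event securities are informative on $E$ from the case where no $m$ event securities are responsive for $E$. In particular, $S(E,\Pi)$ is NP-hard to approximate within any constant factor.*

*Proof.* Let $D_m$ be the depth bound of Theorem 3(a) for $B=1$, and take $r=2^{D_m}$. Instances in which a point carries both labels, or all labels are equal, can be decided directly. Otherwise let $\Omega$ be the set of points, let trader $i$ observe coordinate $i$, and let $E$ be the set of positively labeled points. Votes are then exactly halfspaces.

In the first case, each conjunction is a vote, so $S(E,\Pi)\le2$ by Theorem 1. If some $m$ event securities are responsive, Theorem 3 makes $E$ a function of fewer than $r$ halfspaces, which excludes the second case. ∎

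## 6 CONCLUSION

For events that the traders jointly know, the smallest informative market of event securities is polynomially related to the shortest sequence of weighted votes that decides them. Exact prices and unlimited trading can provide a quadratic saving over votes, and up to logarithmic factors they provide no more. A designer who offers the answers to a shortest sequence of votes is within that gap of every competing design that uses event securities. For a single event, this remains true against designs that promise only to beat a coin flip under every prior with even odds.

These conclusions concern guarantees over all priors, as in the definition of informativeness. They do not rule out smaller markets tailored to a particular prior. The example attaining the quadratic gap uses a very large number of traders and excludes some combinations of signals. We leave open whether the gap persists when every combination is possible, and where between $\sqrt k/\log k$ and $k$ the requirement of Example 1 lies.
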